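\documentclass[reqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\Z}{\mathbf Z}
\newcommand{\F}{\mathbf F}
\newcommand{\Id}{\mathbb I}
\newcommand{\Jm}{\mathbb J}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\bf\large Lower Bounds for Dynamics that Select Saddle Points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The gentlest ascent dynamics in $\R^n$ has $n$ fixed points, up to sign, over a generic critical point of the energy. One of them is linearly stable exactly when the index is 1. Among rational dynamics with this stability property, the least number of nondegenerate complex fixed points over a generic critical point is shown to be $\lceil n/2\rceil$. It is $n$ if a direction of negative curvature must also be produced. For any other set of indices, the least number is identified with a covering number of the Boolean cube. Without auxiliary variables, a rational or analytic dynamics can select only six nonempty sets of indices, and $\{1\}$ is not among them when $n\ge3$. Finally, $n$ auxiliary variables are shown to be necessary if the Hessian does not multiply the gradient and a stable fixed point follows the unstable direction continuously.
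\end{abstract}

\section{Dynamics that select saddle points}

Let $V$ be a smooth energy on $\R^n$, $n\ge2$, and write $H=\nabla^2V$. The index of a critical point is the number of negative eigenvalues of $H$. Among nondegenerate critical points, steepest descent is linearly stable at those of index 0, and Newton's flow at all of them. To single out index 1, E and Zhou \cite{EZ} introduced the gentlest ascent dynamics (GAD)
\begin{equation}\label{gad}
\dot x=-\nabla V+2\frac{(\nabla V,v)}{(v,v)}v,\qquad
\dot v=-Hv+(v,Hv)v .
\end{equation}
Over a critical point with distinct nonzero eigenvalues, it has $n$ fixed points up to the sign of $v$. One of these is linearly stable if and only if the index is 1.

The price is $n$ new variables and $n-1$ unwanted fixed points. In the plane it need not be paid. The system $\dot x=\adj(H)\nabla V$, where $\adj$ is the adjugate, has the Jacobian $(\det H)\Id$ at a critical point, so for $n=2$ it is linearly stable exactly at the nondegenerate saddles. We ask how much can be saved in higher dimensions.

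Consider any system
\begin{equation}\label{rule}
(\dot x,\dot z)=G\bigl(x,V,\nabla V,\dots,\nabla^rV,z\bigr),\qquad z\in\R^m,
\end{equation}
where $r\ge2$ and the function $G$ is the same for all energies. We call it \emph{closed} if $m=0$. We call it \emph{rational} if $G=P/\rho$, where $\rho$ and the components of $P$ are real polynomials. It is then defined where $\rho\ne0$. No symmetry is assumed, and there is no bound on $r$, $m$ or the degrees.

A \emph{critical jet} is a pair $a=(H,b)$ describing $V$ at a point where $\nabla V=0$. Here $b$ lists $x$, $V(x)$ and the derivatives of orders $3,\dots,r+1$. A \emph{fixed point over $a$} is a solution $z$ of $G(a,z)=0$. The Jacobian $\Jm(a,z)$ of \eqref{rule} with respect to $(x,z)$ is determined by $a$ and $z$. The fixed point is \emph{nondegenerate} if $\det\Jm\neq0$. It is \emph{stable} if it is real and all eigenvalues of $\Jm$ have negative real part. Thus stability always means linear stability, as in \cite{EZ}.

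Let $\I\subset\{0,\dots,n\}$ be nonempty. The dynamics \emph{selects} $\I$ if, for almost every critical jet $a$,
\[
\text{there is a stable fixed point over }a
\quad\Longleftrightarrow\quad
\text{the index of $H$ lies in }\I .
\]
A rational dynamics selects $\{k\}$ \emph{with directions} if, in addition, there is a rational $n\times k$ matrix $U(a,z)$ such that $U^THU$ is negative definite at some stable fixed point over almost every $a$ of index $k$. Such directions are what one needs in order to descend from the saddle. They need not be eigenvectors.

For a rational dynamics, the nondegenerate fixed points $z\in\C^m$ over $a$ are isolated zeros of a polynomial system, since $\partial_zG$ has rank $m$ there. Their number is a bounded constructible function of $a$, so it is constant outside a proper algebraic set. We call this constant the \emph{number of branches}. A closed dynamics has at most one branch. The same holds after adding a momentum variable $z=\dot x$.

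The answer will be expressed through sign patterns. Let $|\eps|$ be the number of ones in $\eps\in\F_2^n$, and put
\begin{align*}
W(\I)&=\{\eps\in\F_2^n:\ |\eps|\in\I\},\\
c(\I)&=\text{the least number of affine subspaces of $\F_2^n$ with union }W(\I).
\end{align*}
The idea is as follows. When the eigenvalues of $H$ have very different sizes, a polynomial in them has the sign of a single monomial. It therefore sees only the parity of the number of negative eigenvalues in some subset. Stability is a list of polynomial inequalities, so one branch should be stable on an affine set of patterns. An affine set that contains $100$, $010$ and $001$ also contains $111$.

Much of the work following \cite{EZ} has produced further dynamics. Gu and Zhou \cite{GZ} reduced the two direction vectors of the non-gradient GAD to one. Yin, Zhang and Zhang \cite{YZZ} treated index $k$ with $k$ vectors, momentum was added in \cite{LZZ}, and Hu and Grazioli \cite{HG} replaced the vectors by a point of a Grassmannian. The closest negative results are those of Levitt and Ortner \cite{LO}. They showed that GAD, and the closed system obtained by inserting the exact lowest eigenvector, can be trapped near points where the two lowest eigenvalues cross. Those results concern global convergence. We know of no earlier lower bound on the auxiliary structure needed for local selection.

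In spirit, our question resembles McMullen's on rational root-finding iterations \cite{Mc}. The parity obstruction for a single list of inequalities is the easy half of Br\"ocker's fan criterion for basic semialgebraic sets \cite{ABR}. We apply that idea branch by branch. The number $c(\I)$ is the ``DNF of parities'' complexity of a symmetric Boolean function, studied by Cohen and Shinkar \cite{CS}.

\head{Proposition 1.}
{\it
\begin{enumerate}
\item[(a)] The least number of branches of a rational dynamics that selects $\I$ is $c(\I)$. For $\I=\{1\}$ it is $\lceil n/2\rceil$.
\item[(b)] Let $0<k<n$. The least number of branches of a rational dynamics that selects $\{k\}$ with directions is $\binom nk$. For $k=1$ it is attained by GAD, with $v$ taken up to a scalar factor.
\end{enumerate}}

We use the Hurwitz criterion \cite{Ga}: a real $N\times N$ matrix $A$ has all its eigenvalues in the open left half plane if and only if $\Delta_1(A),\dots,\Delta_N(A)>0$. Here $\Delta_l$ is the $l$-th Hurwitz determinant of the characteristic polynomial. It is a homogeneous polynomial of degree $l(l+1)/2$ in the entries of $A$. The lower bound in (a) then comes from the following fact.

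\head{Lemma.}
{\it Let $\Sigma$ be a finite system of conditions $p(a,z)=0$ and $q(a,z)\ne0$, with real polynomials $p,q$. Let $f_1,\dots,f_s$ be real polynomials in $(a,z)$. Suppose that, for almost every critical jet $a$, the system has at most $d$ solutions $z\in\C^m$, and has a real solution with all $f_l>0$ if and only if the index lies in $\I$. Then $d\ge c(\I)$.}

\head{Proof.}
We work with generalized power series. Let $N=n+n^2+\dim b$, and order $\mathbf Q^N$ lexicographically. Let $\mathcal C$ be the field of series $y=\sum_\gamma c_\gamma t^\gamma$ with complex coefficients and well-ordered support in $\mathbf Q^N$. Write $\val y$ for the least exponent, with $\val 0=\infty$. The series with real coefficients form an ordered field $\mathcal R$, in which the sign of a series is that of its leading coefficient. The field $\mathcal C=\mathcal R[i]$ is algebraically closed \cite{ML}, so $\mathcal R$ is real closed.

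Let $t_1,\dots,t_N$ be the monomials whose exponents are the unit vectors. They are positive and algebraically independent over $\C$. Use $t_{n+1},\dots,t_N$ as the entries of an $n\times n$ matrix $L$ and of $b$. For $\nu\in\Z^n$ put
\[
D_\nu=\diag\bigl((-1)^{\nu_1}t_1,\dots,(-1)^{\nu_n}t_n\bigr),\qquad
a_\nu=(LD_\nu L^T,b).
\]
The index of $a_\nu$ is $|\bar\nu|$, where $\bar\nu=\nu\bmod2$. No nonzero real polynomial vanishes at $a_\nu$, because every real symmetric matrix is congruent to a diagonal one. A semialgebraic null set lies in the zero set of a nonzero polynomial. The Tarski--Seidenberg principle \cite{BCR} therefore gives:
\begin{quote}
(T) A first-order property of $a$, with real coefficients, that holds over $\R$ for almost every $a$ holds over $\mathcal R$ for every $a_\nu$.
\end{quote}

Pad $\nu$ with zeros to length $N$, and define
\[
\tau_\nu\Bigl(\sum c_\gamma t^\gamma\Bigr)=\sum e^{i\pi\nu\cdot\gamma}c_\gamma t^\gamma .
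\]
This is an automorphism of $\mathcal C$ that fixes $\C$ and preserves $\val$. Moreover $\tau_\nu\tau_{\nu'}=\tau_{\nu+\nu'}$ and $\tau_\nu a_0=a_\nu$. By (T), $\Sigma$ has at most $d$ solutions $z_j\in\mathcal C^m$ over $a_0$. Its solutions over $a_\nu$ are then exactly the $\tau_\nu z_j$. Put
\[
\Lambda_j=\bigl\{\nu\in\Z^n:\ \tau_\nu z_j\in\mathcal R^m,\quad
\tau_\nu\bigl(f_l(a_0,z_j)\bigr)>0\ \text{ for all }l\bigr\}.
\]
Since $\tau_\nu(f_l(a_0,z_j))=f_l(a_\nu,\tau_\nu z_j)$, (T) shows that the reductions of the $\Lambda_j$ modulo 2 have union $W(\I)$.

Let $\nu,\nu',\nu''\in\Lambda_j$. For any nonzero coefficient $c_\gamma$,
\[
c_\gamma e^{i\pi(\nu-\nu'+\nu'')\cdot\gamma}
=\frac{(c_\gamma e^{i\pi\nu\cdot\gamma})(c_\gamma e^{i\pi\nu''\cdot\gamma})}
{c_\gamma e^{i\pi\nu'\cdot\gamma}} .
\]
The left side is real if the three numbers on the right are real, and positive if they are positive. Apply this to all coefficients of $z_j$ and to the leading coefficient of each $f_l(a_0,z_j)$. We obtain $\nu-\nu'+\nu''\in\Lambda_j$. Thus the reduction of $\Lambda_j$ is closed under sums of three elements, so it is empty or an affine subspace. Hence $d\ge c(\I)$.
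\done

\head{Proof of Proposition 1.}

(a) The matrix $\rho^2\Jm$ is polynomial in $(a,z)$. For the lower bound, apply the Lemma to the system $P=0$, $\rho\ne0$, $\det(\rho^2\Jm)\ne0$, with $f_l=\Delta_l(\rho^2\Jm)$.

For the upper bound, let $h_1,\dots,h_n$ be the leading principal minors of $H$, and let $h_0=1$. When none vanishes, define $\eps(H)\in\F_2^n$ by setting $\eps_j=1$ if and only if $h_{j-1}h_j<0$. By Jacobi's rule \cite{Ga}, the index is $|\eps(H)|$.

Write $W(\I)=A_1\cup\dots\cup A_c$ with affine subspaces $A_l$ and $c=c(\I)$. Each $A_l$ is given by $n$ equations $\sum_{j\in T}\eps_j=e$, some possibly trivial. Such an equation holds for $\eps(H)$ if and only if
\[
(-1)^e\prod_{j\in T}h_{j-1}h_j>0 .
\]
Let $Q_l(H)$ be the diagonal matrix of these $n$ polynomials. By interpolation, choose a polynomial matrix $Q(z,H)$, with $z$ scalar, such that $Q(l,H)=Q_l(H)$. With $\omega(z)=\prod_{l=1}^c(z-l)$, consider
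\begin{equation}\label{cover}
\dot x=-Q(z,H)^{-1}H^{-1}\nabla V,\qquad \dot z=-\omega(z)/\omega'(z).
\end{equation}
Its fixed points are given by $\nabla V=0$ and $z\in\{1,\dots,c\}$. At $z=l$ the Jacobian is $\diag(-Q_l^{-1},-1)$, which is stable exactly when $\eps(H)\in A_l$. So \eqref{cover} selects $\I$ and has $c$ branches.

Any one or two points of $\F_2^n$ form an affine subspace, whereas the sum of three distinct unit vectors is not in $W(\{1\})$. Hence $c(\{1\})=\lceil n/2\rceil$.

(b) Clearing denominators, we may take $U$ polynomial. Keep the notation of the Lemma, so that $z_1,\dots,z_d$ are the nondegenerate fixed points over $a_0$. Let $S\subset\{1,\dots,n\}$ have $k$ elements, and let $1_S$ be its indicator vector. Say that $z_j$ \emph{serves} $S$ if, for some $\nu$ with $\bar\nu=1_S$, the point $\tau_\nu z_j$ lies in $\mathcal R^m$ and $U^THU$ is negative definite at $(a_\nu,\tau_\nu z_j)$. By (T), every $S$ is served. One branch may serve several sets. We show that it then has at least as many conjugates.

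Fix $j$ and put $Y=L^TU(a_0,z_j)$. For a $k$-set $S'$, let $Y_{S'}$ consist of the rows of $Y$ in $S'$, and put
\[
y_{S'}=\det Y_{S'},\qquad \mu_{S'}=y_{S'}^2\prod_{i\in S'}t_i .
\]
Suppose that $z_j$ serves $S$ by means of $\nu$. Then $X=D_0^{1/2}\tau_\nu Y$ has entries in $\mathcal R$, and
\[
-U^THU=X_S^TX_S-X_{S^c}^TX_{S^c}
\]
is positive definite. So $X_S$ is invertible, and $K=X_{S^c}X_S^{-1}$ satisfies $K^TK<\Id$. Every minor of such a matrix has modulus at most 1; this is true over $\R$, hence over $\mathcal R$. For $S'\ne S$, the quotient $\det X_{S'}/\det X_S$ is a minor of $K$ up to sign. Also $(\det X_{S'})^2=\pm\tau_\nu\mu_{S'}$. It follows that $y_S\ne0$ and $\val\mu_S\le\val\mu_{S'}$ for all $S'$.

Consequently, if $z_j$ serves both $S$ and $S'$, then $\val\mu_S=\val\mu_{S'}$, that is,
\begin{equation}\label{tie}
1_S-1_{S'}=2(\val y_{S'}-\val y_S).
\end{equation}
Let $p$ be the dimension over $\F_2$ of the span of these differences. Then $z_j$ serves at most $2^p$ sets.

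The group $\Z^n$ permutes $z_1,\dots,z_d$ through $\eta\mapsto\tau_{2\eta}$, because $\tau_{2\eta}a_0=a_0$. All members of an orbit serve the same sets. If $\tau_{2\eta}$ fixes $z_j$, then it fixes every $y_S$, so $\eta\cdot\val y_S\in\Z$ whenever $y_S\neq0$. By \eqref{tie}, $\eta\cdot(1_S-1_{S'})$ is then even for all $S,S'$ served by $z_j$. Thus the stabilizer of $z_j$ lies in a subgroup of index $2^p$, and the orbit has at least $2^p$ members. No orbit serves more sets than it has members, and therefore $d\ge\binom nk$.

For the upper bound we write the Grassmannian form of GAD (see \cite{HG}) in a chart. Let $Z$ be an $(n-k)\times k$ matrix, put $U=\binom{\Id_k}{Z}$, and split $H$ into the corresponding blocks. Consider
\begin{equation}\label{grass}
\begin{aligned}
\dot x&=-\bigl(\Id-2U(U^TU)^{-1}U^T\bigr)\nabla V,\\
\dot Z&=-(H_{21}+H_{22}Z)+Z(H_{11}+H_{12}Z).
\end{aligned}
\end{equation}
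The second equation is the motion of the column space of $U$ under $\dot u=-Hu$. For $k=1$, \eqref{grass} is \eqref{gad} with $v$ proportional to $U$.

For almost every $H$, the eigenvalues $\lambda_i$ are distinct and nonzero, and every span of $k$ eigenvectors lies in the chart. These $\binom nk$ spans are all the complex fixed points. The Jacobian is block triangular because $\nabla V=0$. At the span indexed by $S$, its eigenvalues are
\[
\lambda_i,\qquad-\lambda_j,\qquad\lambda_i-\lambda_j\qquad(i\in S,\ j\notin S).
\]
They are all negative exactly when $S$ is the set of indices of the negative eigenvalues. In that case $U^THU$ is negative definite.
\done

We turn to the number of auxiliary variables. In GAD the Hessian steers $v$, and $v$ acts on the gradient, but the Hessian never multiplies the gradient. The general system of this kind is
\begin{equation}\label{sep}
(\dot x,\dot z)=-B(z)\nabla V+C(z,H),\qquad z\in\Omega,
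\end{equation}
where $\Omega\subset\R^m$ is open and $B$, $C$ are smooth. They need not be rational. We test it on the perfectly conditioned saddles
\[
V_v(x)=\tfrac12x^TR_vx,\qquad R_v=\Id-2vv^T,\qquad v\in S^{n-1}.
\]

\head{Proposition 2.}
{\it Suppose there is a continuous map $\zeta:S^{n-1}\to\Omega$ such that $(0,\zeta(v))$ is a stable fixed point of \eqref{sep} for each $V_v$. Then $m\ge n$. GAD attains this bound.}

\medskip
For $n\ge3$, such a map exists whenever the stable fixed points for $V_v$ all have $x=0$ and their number is finite, positive and independent of $v$. Indeed, by the implicit function theorem they then form a covering of the simply connected sphere.

\head{Proof.}
For GAD take $\zeta(v)=v$. The Jacobian is $\diag(-\Id,-2\Id)$.

Suppose now that $m<n$. Adding variables with $\dot z_i=-z_i$, we may assume $m=n-1$. The Jacobian, written in two blocks of columns, is
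\[
\Jm(v)=\bigl(-B(\zeta(v))R_v,\ \ \partial_zC(\zeta(v),R_v)\bigr).
\]
It is invertible, so $\partial_zC$ has rank $m$. Apply the implicit function theorem to $m$ suitable components of $C(z,R_v)=0$. It shows that $\zeta$ is smooth and is locally the only solution. Since $R_{-v}=R_v$, the closed set $\{v:\zeta(v)=\zeta(-v)\}$ is also open. It is nonempty by the Borsuk--Ulam theorem. Hence $\zeta$ is even, and is a smooth map from $\mathbf P=\R P^{n-1}$ to $\R^{n-1}$.

Let $\mathcal M$ be the connected manifold of injective $(2n-1)\times n$ matrices. Given a smooth map $\beta:\mathbf P\to\mathcal M$ and a matrix $\beta_0\in\mathcal M$, consider
\begin{equation}\label{count}
\bigl((1-s)\beta_0+s\beta(v)\bigr)u=0,\qquad
([v],s,[u])\in\mathbf P\times[0,1]\times\mathbf P .
\end{equation}
The solutions are the zeros of a section of a bundle of rank $2n-1$ over a compact manifold of the same dimension. None lies on the boundary. For $s<1$ the left side is a submersion in $\beta_0$, so the zeros are transverse for almost every $\beta_0$. By mod 2 intersection theory \cite{Hi}, their parity is independent of $\beta_0$ and invariant under homotopies of $\beta$ in $\mathcal M$. We compute it in two ways for $\beta=B\circ\zeta$.

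First, \eqref{count} depends on $v$ only through $\zeta(v)$. Its solutions therefore come in whole fibers of $\zeta$, and transversality forces $d\zeta$ to be invertible at each point of these fibers. A regular fiber of a map $\mathbf P\to\R^{n-1}$ has an even number of points. So the parity is even.

Second, stability makes $-(1-\theta)\Jm(v)+\theta\Id$ invertible for $0\le\theta\le1$. Its first $n$ columns, multiplied on the right by $R_v$, give a homotopy in $\mathcal M$ from $B\circ\zeta$ to $v\mapsto\binom{R_v}{0}$. For the latter map choose $\beta_0=\binom{\Id}{\Pi}$, where $\Pi:\R^n\to\R^{n-1}$ deletes the last coordinate. Then \eqref{count} reads
\[
(\Id-2svv^T)u=0,\qquad(1-s)\Pi u=0 .
\]
Its only solution is $[u]=[v]=[e_n]$, $s=\frac12$. The linearization there, for $\delta u,\delta v\perp e_n$, is
\[
(\delta v,\delta s,\delta u)\mapsto
\bigl(\delta u-\delta v-2\,\delta s\,e_n,\ \tfrac12\Pi\,\delta u\bigr),
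\]
which is invertible. So the parity is odd, a contradiction.
\done

A method for non-gradient systems must in particular handle the gradient flows of the $V_v$. Under the hypotheses of Proposition 2, the reduction from $2n$ to $n$ auxiliary variables in \cite{GZ} therefore cannot be taken further.

\section{High index saddle points}

We first estimate the number in Proposition 1(a) for a single index. Adding $(1,\dots,1)$ shows that $c(\{k\})=c(\{n-k\})$. For $k\le n/2$,
\begin{equation}\label{ck}
2^{-k}\binom nk\le c(\{k\})\le1+(1+k\log2)\,2^{-k}\binom nk .
\end{equation}
This is a standard covering argument; compare \cite{CS}. An affine subspace of dimension $p$ has $p$ free coordinates, so it contains a vector with at least $p$ ones. Inside $W(\{k\})$ it thus has at most $2^k$ points. Conversely, $k$ disjoint pairs of coordinates determine such a subspace with $2^k$ points: put a single one in each pair and zeros elsewhere. Choose $\lceil k2^{-k}\binom nk\log2\rceil$ of these independently and uniformly. On average at most $2^{-k}\binom nk$ points remain, and these can be covered singly.

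For fixed $k$, a rational dynamics selecting $\{k\}$ thus needs of order $n^k$ branches. For $k=\lfloor n/3\rfloor$, Stirling's formula gives $(3/2)^n$ up to a polynomial factor. No set of indices needs more, up to such a factor, since $c(\I)\le(3/2)^nn^{O(1)}$ for every $\I$ \cite{CS}.

At the other extreme is $c(\I)=1$. Suppose that an affine subspace contains $W(\{k\})$ with $0<k<n$. Its directions include every $e_i+e_j$, so it is either the parity class of $k$ or all of $\F_2^n$. Hence $c(\I)=1$ exactly for the six sets below. Each is selected by a closed polynomial dynamics.
\[
\begin{array}{c|c|c}
\I&\dot x&\text{Jacobian}\\\hline
\{0\}&-\nabla V&-H\\
\{n\}&\nabla V&H\\
\{0,n\}&-(\tr H)\nabla V&-(\tr H)H\\
\text{even indices}&-\adj(H)\nabla V&-(\det H)\Id\\
\text{odd indices}&\adj(H)\nabla V&(\det H)\Id\\
\text{all indices}&-H\nabla V&-H^2
\end{array}
\]
The two adjugate flows are those of Branin \cite{Br}. By Proposition 1(a), a rational dynamics with one branch can select nothing else. One might hope to do better with analytic functions, for instance by using $e^{-H}/\tr e^{-H}$ in place of the projection on the lowest eigenvector. This does not help.

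\head{Proposition 3.}
{\it Let $\dot x=P/\rho$ be a closed dynamics, with $P$ and $\rho$ real analytic near a jet at which $\nabla V=0$ and $H=0$. Consider the critical jets in a small neighborhood of that jet.
\begin{enumerate}
\item[(a)] Suppose that almost all those of index $k$ are stable fixed points, where $0<k<n$. Then for each $k'\in\{0,\dots,n\}$ with $k'\equiv k\pmod2$, there is a nonempty open set of stable ones of index $k'$.
\item[(b)] If the dynamics selects $\I$ there, then $\I$ is one of the six sets above.
\end{enumerate}}

In particular, for $n\ge3$ such a dynamics cannot stabilize almost all index-1 saddles without stabilizing some critical points of index 3. If it stabilizes almost all index-2 saddles, it also stabilizes some minima.

\head{Proof.}
In case (a) put $\I=\{k\}$. Take the neighborhood to be $\|H\|<\eta$, $|b-b_0|<\eta$, with the operator norm. The function $P$ vanishes on a set of critical jets of positive measure, hence on all of them. Writing $g$ for the argument $\nabla V$, we get
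\begin{equation}\label{closedJ}
\rho^2\Jm=\rho\,(\partial_gP)H .
\end{equation}
Let $f_l$ be $\Delta_l$ of the right side. A critical jet is stable if and only if all $f_l>0$; note that $f_1>0$ forces $\rho\neq0$. By continuity, all $f_l\ge0$ at every jet with $\det H\ne0$ and index in $\I$.

Pick a stable jet $(L\diag(\lambda^*)L^T,b)$ with $L$ orthogonal. Each function $\lambda\mapsto f_l(L\diag(\lambda)L^T,b)$ is analytic on $(-\eta,\eta)^n$ and nonzero at $\lambda^*$. So its Taylor series at 0 is nonzero. Choose positive, rationally independent numbers $w_i$, and substitute $\lambda_i=(-1)^{\eps_i}t^{w_i}$. As $t\downarrow0$, a single monomial dominates:
\[
f_l=c_l(-1)^{\alpha_l\cdot\eps}\,t^{\alpha_l\cdot w}(1+o(1)),\qquad c_l\ne0,
\]
where $c_l$ and $\alpha_l$ do not depend on $\eps$.

Fix a small $t$. No $f_l$ vanishes, so the set $A$ of stable patterns $\eps$ contains $W(\I)$. It is defined by affine equations over $\F_2$. Stability is an open condition, so each $\eps\in A$ gives an open set of stable jets of index $|\eps|$. In case (a), $A$ contains the parity class of $k$. In case (b), $A=W(\I)$, so $c(\I)=1$.
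\done

Smoothness alone is not enough for this conclusion. Put $\phi(H)=\pm\exp(-(\det H)^{-2})$, with the plus sign exactly when the index lies in $\I$, and put $\phi=0$ at singular matrices. Then $\dot x=-\phi(H)H\nabla V$ is $C^\infty$ and selects $\I$.

\section{Examples}

\subsection{One auxiliary variable}

If the Hessian may multiply the gradient, one scalar can replace the direction vector. With $M=\adj(H-z\Id)$, consider
\[
\dot x=-\bigl((\tr M)\Id-2M\bigr)\nabla V,\qquad\dot z=\det(H-z\Id).
\]
The fixed points over a critical jet are the eigenvalues of $H$. At a simple eigenvalue $\lambda_i$ with unit eigenvector $v_i$, we have $M=\sigma v_iv_i^T$, where $\sigma=\prod_{j\ne i}(\lambda_j-\lambda_i)$. The Jacobian is block triangular, with eigenvalues $-\sigma$, $\sigma\lambda_i$ and $-\sigma\lambda_j$ for $j\ne i$. It is stable exactly when $\lambda_i<0<\lambda_j$ for all $j\neq i$.

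So this dynamics selects $\{1\}$ with the direction $U=Me_1$, and $\zeta\equiv-1$ on the test saddles. The form \eqref{sep} therefore cannot be dropped from Proposition 2. The number of branches is still $n$, as Proposition 1(b) requires.

\subsection{Square roots and sign tests}

Consider a closed dynamics computed from the jet by arithmetic operations and $q$ possibly nested square roots. Assume that the radicands are positive and the divisors nonzero at almost every critical jet. This allows normalizations, absolute values and sign tests $f/\sqrt{f^2}$. We claim that \emph{the least $q$ with which such a dynamics selects $\{1\}$ is $\lceil\log_2n\rceil-1$}.

For the lower bound, call the roots $z_1,\dots,z_q$. Let $\Sigma$ consist of their defining quadratic equations, the nonvanishing of the divisors, and $G=0$. It has at most $2^q$ complex solutions. The Jacobian is rational in $(a,z)$. Apply the Lemma with the inequalities $z_i>0$ and the Hurwitz inequalities, clearing denominators by even powers. This gives $2^q\ge\lceil n/2\rceil$, which is the claimed bound.

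For the upper bound, use the subspaces $A_l=\{e_{2l-1},e_{2l}\}$ in \eqref{cover}, the last being a single point if $n$ is odd. If $\eps(H)\in A_l$, then $h_{2j}<0$ if and only if $l\le j$. Bisection therefore finds $l$ with $\lceil\log_2\lceil n/2\rceil\rceil$ sign tests. By interpolation, each tested quantity is a polynomial in $H$ and the earlier signs, and the output $l$ is a polynomial in the signs. Now set $\dot x=-Q(l,H)^{-1}H^{-1}\nabla V$. At almost every jet of index 1, the right $l$ is found and the jet is stable. At other indices no value of $l$ gives stability.

\subsection{Bounded condition number}

The proofs of Propositions 1 and 3 use badly conditioned Hessians. For closed rational dynamics, we can measure what is gained by excluding them.

\head{Proposition 4.}
{\it Suppose that $\I$ is not one of the six sets, and let $\kappa\ge2$. Consider the closed rational dynamics $\dot x=P/\rho$ that select $\I$ among the critical jets whose eigenvalues satisfy $1<|\lambda_i|<\kappa$. The least possible value $\delta$ of $\max(\deg P,\deg\rho)$ satisfies
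\[
\frac{3\log\kappa}{2\pi n(n+1)(n+2)}\le\delta\le C_n\log\kappa ,
\]
where $C_n$ depends only on $n$.}

\head{Proof.}
We use a theorem of Passare and Rullg\aa rd \cite{PR}. For a nonzero polynomial $f(u,w)$, the area of the amoeba
\[
\{(\log|u|,\log|w|):\ u,w\in\C\setminus\{0\},\ f(u,w)=0\}
\]
is at most $\pi^2$ times the area of the Newton polygon of $f$.

Since $W(\I)$ is not affine, it contains $\eps,\eps',\eps''$ whose sum lies outside it. Regard $\alpha=\eps+\eps'$ and $\beta=\eps+\eps''$ as vectors of zeros and ones. For small $\eta>0$, pick a stable jet $(L\diag(\lambda^*)L^T,b)$ with $L$ orthogonal, with sign pattern $\eps$, and with $1<|\lambda_i^*|<1+\eta$. Replace $\lambda^*_i$ by $\lambda_i^*u^{\alpha_i}w^{\beta_i}$.

Formula \eqref{closedJ} holds as before, and its right side has degree at most $2\delta$. The $f_l$ become real polynomials in $(u,w)$, positive at $(1,1)$. Their product $f$ has degree at most
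\[
\delta'=\delta\,n(n+1)(n+2)/3
\]
in each variable. We claim that its amoeba contains the square $\bigl(0,\frac12\log\frac\kappa{1+\eta}\bigr)^2$.

Suppose that a point $(\log u_0,\log w_0)$ of this square is missed. Then each $f_l$ can be written as
\[
f_l(u_0e^{i\theta},w_0e^{i\varphi})=e^{i(p\theta+q\varphi)+h(\theta,\varphi)},
\]
with integers $p,q$ and a continuous function $h$ on the torus. Since $f_l$ has real coefficients, $h(-\theta,-\varphi)-\overline{h(\theta,\varphi)}$ takes values in $2\pi i\Z$, and so is constant. Hence $\operatorname{Im}h$ is the same at the four points with $\theta,\varphi\in\{0,\pi\}$. It follows that the product of the four numbers $f_l(\pm u_0,\pm w_0)$ is positive.

The four corresponding jets satisfy $1<|\lambda_i|<\kappa$. Three have the patterns $\eps,\eps',\eps''$, and there $f_l\ge0$ by continuity. Thus every $f_l$ is positive at the fourth. This gives an open set of stable jets with index outside $\I$, a contradiction which proves the claim. Comparing areas and letting $\eta\to0$, we get $\frac12\log\kappa\le\pi\delta'$. This is the lower bound.

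For the upper bound we use Newman's rational approximation \cite{Ne}, in the manner of \cite{BRS}. Let $s$ be the least integer with $9^s>2n$, and put
\[
p(t)=\prod_{j=0}^{\lfloor\log_2\kappa\rfloor}(t+2^j)^s,\qquad
\chi(t)=\frac{p(-t)^2}{p(t)^2+p(-t)^2}.
\]
For $1\le t\le\kappa$, all the ratios $|t-2^j|/(t+2^j)$ are at most 1, and one is at most $\frac13$. So $0\le\chi(t)\le9^{-s}$, while $\chi(-t)=1-\chi(t)$. Therefore $\tr\chi(H)$ differs from the index by less than $\frac12$.

Take a polynomial $\psi$ of degree at most $n$, with half-integer roots, that is positive on $\I$ and negative on the rest of $\{0,\dots,n\}$. The dynamics
\[
\dot x=-\psi(\tr\chi(H))\,H\nabla V
\]
has the Jacobian $-\psi(\tr\chi(H))H^2$, so it selects $\I$ on the given jets. Its degree is at most $2n^2s(1+\log_2\kappa)+2$.
\done

\section{Concluding remarks}

The lower bounds of Proposition 1 also hold for rational iterations. One calls a fixed point nondegenerate when $\det(\Jm-\Id)\ne0$ and stable when the spectral radius is less than 1, and uses the Schur--Cohn inequalities in place of those of Hurwitz. The lower bound in part (a) holds as well for rational dynamics built from a general vector field $F$, with the index counting the eigenvalues of $\nabla F$ in the right half plane. In the Lemma one then takes $\nabla F=-LD_\nu L^{-1}$.

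All our results concern linear stability. They do not cover attraction to non-hyperbolic fixed points, or vector fields that fail to be differentiable there. They give no information about basins of attraction or running time. Proposition 1 counts complex fixed points, some of which may not be real for a given energy. The dynamics \eqref{cover} serves only to show sharpness: it has poles, and its auxiliary variable does not seek out the stable branch.

It would be interesting to know whether $\lceil n/2\rceil$ branches can be attained by a dynamics whose auxiliary variables find the right branch from almost every initial value, as $v$ does in GAD at an index-1 saddle. Another question is the sharp form of Proposition 2 for index $k$.

\end{document}
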